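\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Exp}{\operatorname{\mathtt{Exp}}}
\newcommand{\grad}{\operatorname{\mathtt{grad}}}
\newcommand{\hess}{\operatorname{\mathtt{Hess}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

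\title{The Price of Curvature in Stochastic Minimax Optimization\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex--strongly-concave minimax problems on Riemannian manifolds arise in robust learning and estimation. Convergence guarantees for them involve curvature constants, and it has been unclear whether curvature makes the problem harder or only its analysis. We settle this for a complete primal manifold and a Hadamard dual manifold with sectional curvature at least $\tau$. If the noise level $\sigma$ is at least the accuracy $\epsilon$, the number of stochastic gradients needed to come near an $\epsilon$-stationary point of the primal function is
\[
\Theta\Big(\kappa\zeta\,\frac{L\Delta\sigma^2}{\epsilon^4}\Big),\qquad
\zeta=\min\Big\{\kappa,\;1+\epsilon\sqrt{|\tau|/(L\mu)}\Big\}.
\]
Here $L$ and $\mu$ are the smoothness and strong concavity constants, $\kappa=L/\mu$, and $\Delta$ is the initial gap. Thus dual curvature can square the condition number, and can do no more. The lower bound holds for all randomized algorithms. The upper bound is attained by an extragradient method that is explicit and single-loop until $\zeta$ saturates. With exact gradients, we give a single-loop method of complexity $\mathcal O(\kappa L\Delta\epsilon^{-2})$ for every curvature, and show that no curvature-independent bound improves on it by more than a factor $\log\kappa$.
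\end{abstract}

\section{Introduction}
Many robust learning models place both the decision and the adversary on curved spaces. This paper studies the resulting \textit{stochastic minimax problem}
\begin{equation}\label{eq.problem}
\min_{x\in\cM_x}\max_{y\in\cM_y} f(x,y),
\end{equation}
where $f$ is smooth, nonconvex in $x$, geodesically strongly concave in $y$, and accessible through noisy gradients. Following \citet{wang2026}, we ask only that $\cM_x$ be complete and that $\cM_y$ be a Hadamard manifold with curvature bounded below. Our goal is the oracle complexity of \eqref{eq.problem}, including its dependence on the geometry. Two examples show how geometry enters.

\subsection{Motivating examples}
\paragraph{Robust training with orthonormal weights.}
The weights of a network range over a product of Stiefel manifolds, while an adversary reweights the data under a strongly convex penalty \citep{huang2023}. Only the minimizing variable is curved.

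\paragraph{Robust likelihood estimation.}
A covariance matrix is fitted to adversarially perturbed data \citep{wang2026}. The regularized likelihood is geodesically strongly concave on the cone of positive definite matrices, whose curvature is nonpositive. Here the maximizing variable is curved. We will see that this second kind of curvature is the one that can raise the complexity.

\subsection{Related works}
In Euclidean space, the deterministic complexity is of order $\sqrt\kappa\,\epsilon^{-2}$ \citep{zhang2021,li2021}. SAPD+ uses $\mathcal O(\kappa\epsilon^{-4})$ stochastic gradients \citep{zhang2022}, and \citet{zhou2026} and \citet{zhangwu2026} recently proved matching lower bounds for zero-respecting algorithms. Under a dual Polyak--{\L}ojasiewicz condition, \citet{yang2022} obtain $\mathcal O(\kappa\epsilon^{-2})$ and $\mathcal O(\kappa^2\epsilon^{-4})$ with a single loop.

On manifolds, \citet{huang2023} prove $\mathcal O(\kappa^2\epsilon^{-2})$ and $\mathcal O(\kappa^4\epsilon^{-4})$ for gradient descent ascent with a Euclidean dual set, and \citet{aybat2025} study a smoothed method on compact primal manifolds. \citet{martinez2023} accelerate geodesically convex--concave problems, with geometric factors in the rates. For \eqref{eq.problem}, \citet{wang2026} propose adaptive methods and report $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-6})$, with the latter improved to $\mathcal O(\epsilon^{-4})$ under second-order smoothness. They assume that a curvature constant stays bounded along the iterates. None of these works shows that curvature must appear, or at what scale.

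For geodesically convex minimization, negative curvature obstructs acceleration \citep{hamilton2021,criscitiello2022,criscitiello2023} and multiplies the cost of Lipschitz problems \citep{criscitiello2026,wu2026}. Those bounds concern a single convex problem. They do not show how curvature interacts with gradient noise or with a nonconvex outer variable. We know of no earlier lower bound for \eqref{eq.problem} that reflects curvature.

\subsection{Main contributions}
Our main result, Theorem~\ref{the.main}, determines the complexity of \eqref{eq.problem} up to universal constants whenever $\sigma\ge\epsilon$. It has three regimes.
\begin{center}
\begin{tabular}{lc}
\toprule
Dual curvature bound $\tau$ & Number of stochastic gradients\\
\midrule
$\epsilon\sqrt{|\tau|}\le\sqrt{L\mu}$ & $\Theta(\kappa L\Delta\sigma^2\epsilon^{-4})$\\
$\sqrt{L\mu}\le\epsilon\sqrt{|\tau|}\le\kappa\sqrt{L\mu}$ & $\Theta(\kappa^{3/2}\sqrt{|\tau|}\,\Delta\sigma^2\epsilon^{-3})$\\
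$\epsilon\sqrt{|\tau|}\ge\kappa\sqrt{L\mu}$ & $\Theta(\kappa^2L\Delta\sigma^2\epsilon^{-4})$\\
\bottomrule
\end{tabular}
\end{center}
The central part is the lower bound (Theorem~\ref{the.lower}). It holds for arbitrary randomized algorithms and shows that no method attains the Euclidean rates on all dual manifolds. The matching upper bounds (Theorems~\ref{the.single} and~\ref{the.improved}) need no bound on the iterates or gradients, no Lipschitz Hessian, and no curvature bound on $\cM_x$. They identify the relevant curvature constant as the one at radius $\epsilon/\sqrt{L\mu}$, however far the iterates travel. For exact gradients, Theorems~\ref{the.det} and~\ref{the.lower} place the worst-case dependence on the condition number between $\kappa/\log\kappa$ and $\kappa$. Unlike those of \citet{wang2026}, our methods use the problem constants.

\section{Preliminaries: Riemannian geometry}
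We follow the notation of \citet{boumal2023}. Manifolds are connected and finite dimensional, $d$ is the Riemannian distance, $\Exp$ is the exponential map, and $\Gamma_w^{w'}$ is parallel transport along a geodesic. A Hadamard manifold is complete, simply connected and nonpositively curved. On it, $\frac12d^2(\cdot,y)$ is $1$-strongly convex, with gradient $-\Exp_w^{-1}y$ at $w$. The letters $c$ and $C$ denote positive universal constants.

\begin{assumption}[Smoothness and strong concavity]\label{ass.f}
The function $f$ is twice continuously differentiable. The operators $\hess_xf$, $\hess_yf$ and $\grad^2_{xy}f$ have norm at most $L$, and $\hess_yf\preceq-\mu\Id$ with $\mu>0$.
\end{assumption}
Put $\kappa=L/\mu$, $\Phi(x)=\max_yf(x,y)$ and $\gap(x,y)=\Phi(x)-f(x,y)$. The maximizer $y^*(x)$ is unique, and $\grad\Phi(x)=\grad_xf(x,y^*(x))$.

\begin{assumption}[Manifolds and initial gap]\label{ass.m}
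$\cM_x$ is complete, and $\cM_y$ is a Hadamard manifold with sectional curvature in $[\tau,0]$. With $\Phi^*=\inf\Phi$, the initial point satisfies $\Phi(x_0)-\Phi^*+\gap(x_0,y_0)\le\Delta$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass.o}
A call at $(x,y)$ uses a fresh sample and returns an unbiased estimate of $\grad f(x,y)$ with mean squared error at most $\sigma^2$.
\end{assumption}
This is the usual bounded-variance oracle. We assume $\epsilon^2\le L\Delta$ throughout, and write
\[
\zeta_0=1+\epsilon\sqrt{|\tau|/(L\mu)},\qquad \zeta=\min\{\kappa,\zeta_0\}.
\]

\begin{definition}[Stationarity measures]
Let
\[
S(x,y)^2=\|\grad_xf(x,y)\|^2+2L\gap(x,y),\qquad
\cG(x)=\inf_{x'}\big\{\|\grad\Phi(x')\|+L\,d(x,x')\big\}.
\]
\end{definition}
The measure $\cG$ is small when $x$ is near a point at which $\grad\Phi$ is small. It plays the role of the Moreau envelope criterion. Clearly $\cG\le\|\grad\Phi\|$, and Lemma~\ref{le.measures} gives $\cG\le4S$ and $\|\grad f\|\le S$. We prove upper bounds for $S$ and lower bounds for $\cG$, so each is proved in its stronger form.

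\begin{remark}
Our upper bounds imply the criterion $\|\grad f\|\le\epsilon$ used by \citet{wang2026}. Our lower bound does not concern that criterion, which ignores the roles of the two players. Indeed, if $\Phi$ is bounded above, stochastic gradient ascent in \emph{both} variables meets it at a cost independent of $\kappa$ and $\tau$.
\end{remark}

\section{Riemannian optimistic gradient descent ascent}
We start with exact gradients, where curvature can be removed from the analysis altogether.

\subsection{Algorithm design}
Euclidean methods improve on gradient descent ascent by adding a proximal term in $x$ \citep{yang2022}. On a general manifold that term is neither smooth nor convex. Algorithm~\ref{alg.det} keeps a tangent vector $m_t$ in place of the proximal center. Its primal step is an optimistic step in the sense of \citet{popov1980}, with a large weight on the gradient difference.

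\begin{algorithm}[htbp]
\caption{ROGDA (Riemannian optimistic gradient descent ascent)}\label{alg.det}
\KwIn{$(x_0,y_0)$, $m_0=\grad_xf(x_0,y_0)$, $\gamma=1/(8L)$, $\beta=\gamma\mu/64$.}
\For{$t=0,1,2,\dots$}{
$h_t=\grad_yf(x_t,y_t)$, \ $y_{t+1}=\Exp_{y_t}(\gamma h_t)$\;
$g_t=\grad_xf(x_t,y_{t+1})$, \ $a_t=-\gamma\big(g_t-(1-\beta)m_t\big)$\;
$x_{t+1}=\Exp_{x_t}(a_t)$, \ $m_{t+1}=$ parallel transport of $g_t$ along this geodesic\;
}
\end{algorithm}

\subsection{Convergence analysis}
Let $e_t=\grad_xf(x_t,y_t)-m_t$. We track a residual and a regularized value,
\[
\cH_t=\|h_t\|^2+16\|e_t\|^2,\qquad \cF_t=f(x_t,y_t)+\tfrac\gamma2\|m_t\|^2 .
\]
\begin{lemma}\label{le.det}
Under Assumptions~\ref{ass.f} and~\ref{ass.m},
\[
\cH_{t+1}\le(1-\gamma\mu)\cH_t+8\beta^2\|m_t\|^2,\qquad
\cF_{t+1}\le\cF_t+\gamma\|h_t\|^2-\tfrac{\gamma\beta}2\|m_t\|^2 .
\]
\end{lemma}
The proof transports vectors only along the steps themselves, so no triangle comparison is needed. Adding the two inequalities with suitable weights gives the rate. Proofs are in Appendix~\ref{app.det}.

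\begin{theorem}\label{the.det}
Let $\Delta_1=\Phi(x_0)-\Phi^*+\|\grad_xf(x_0,y_0)\|^2/L+\|\grad_yf(x_0,y_0)\|^2/\mu$. Under Assumptions~\ref{ass.f} and~\ref{ass.m}, for every $\tau$, Algorithm~\ref{alg.det} satisfies
\[
\frac1T\sum_{t<T}S(x_t,y_t)^2\le\frac{2^{16}\kappa L\Delta_1}{T}.
\]
\end{theorem}

\section{Riemannian stochastic extragradient descent ascent}
With noise, the dual curvature can no longer be avoided. We now design a method that pays for it only at the scale of the target accuracy.

\subsection{Algorithm design}
Algorithm~\ref{alg.sto} takes a long trial step in $x$, updates $y$ against the trial point, and keeps only a fraction $\beta_t$ of the trial step. It is a damped extragradient scheme \citep{korpelevich1976}; see \citet{zhangxu2026} for Euclidean methods of this type. With $J=0$ the inner loop is empty and $y_{t+1}=\Exp_{y_t}(\gamma_th_0)$. With $J>0$ the dual step approximates a proximal step, followed by a correction as in \citet{solodov1999}. The equation in the inner loop always has a solution (Lemma~\ref{le.geometry}), and solving it requires no oracle call.

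\begin{algorithm}[htbp]
\caption{RSEDA (Riemannian stochastic extragradient descent ascent)}\label{alg.sto}
\KwIn{$(x_0,y_0)$, integers $T\ge1$, $B\ge1$, $J\ge0$.}
\For{$t=0,\dots,T-1$}{
$g_t=$ mean of $B$ estimates of $\grad_xf(x_t,y_t)$\;
$u_t=-g_t/(4L)$, \ $\tilde x_t=\Exp_{x_t}(u_t)$\;
Choose $\gamma_t\in(0,1/(8L)]$, and set $\beta_t=\gamma_t\mu/4$ and $w_0=y_t$\;\label{line.step}
\For{$j=0,\dots,J-1$}{
$h_j=$ mean of $\lceil4^{j-J}B\rceil$ estimates of $\grad_yf(\tilde x_t,w_j)$\;
Find $w_{j+1}$ with $\Exp^{-1}_{w_{j+1}}y_t+\gamma_t\Gamma_{w_j}^{w_{j+1}}h_j=0$\;
}
$h_J=$ mean of $B$ estimates of $\grad_yf(\tilde x_t,w_J)$, \ $e_t=\Exp_{w_J}^{-1}y_t+\gamma_th_J$\;
$y_{t+1}=\Exp_{w_J}(e_t)$, \ $x_{t+1}=\Exp_{x_t}(\beta_tu_t)$\;
}
\KwOut{$(\hat x,\hat y)$ drawn uniformly from $\{(x_t,y_t)\}_{t<T}$.}
\end{algorithm}

\subsection{Convergence analysis}
The usual potential involves $d(y_t,y^*(x_t))$, and loses powers of $\kappa$ because $y^*$ moves quickly. We compare instead with all dual points at once. To keep this supremum away from the noise, we use an auxiliary sequence, a device that goes back to \citet{nemirovski2009}. Ours takes exact proximal steps and is never computed:
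\[
v_0=y_0,\qquad v_{t+1}=\arg\max_v\big\{\gamma_tf(\tilde x_t,v)-(1-\beta_t)d^2(v,v_t)\big\}.
\]
The potential is
\[
\cV_t=\sup_y\Big\{f(x_t,y)+\frac\mu4d^2(y,v_t)\Big\}+\frac\mu4d^2(y_t,v_t).
\]
Let $\E_t$ denote expectation given everything up to line~\ref{line.step} of iteration $t$. Put
\begin{gather*}
Y_t^2=S(x_t,y_t)^2+\|g_t\|^2,\qquad \nu_t=g_t-\grad_xf(x_t,y_t),\qquad \bar h_t=\grad_yf(\tilde x_t,y_t),\\
\omega(e)=\min\{4\|e\|,\sqrt{|\tau|}\,\|e\|^2\}.
\end{gather*}

\begin{lemma}\label{le.step}
Under Assumptions~\ref{ass.f}--\ref{ass.o}, we have $\cV_t\ge\Phi(x_t)$, $\cV_0\le\Phi(x_0)+\gap(x_0,y_0)$, $\|\bar h_t\|^2\le2Y_t^2$, and
\[
\E_t\cV_{t+1}\le\cV_t-\beta_t\Big[\frac{Y_t^2}{16L}-\frac{\|\nu_t\|^2}{8L}-4\gamma_t\|\bar h_t\|^2-\frac{17}{\gamma_t}\E_t\|e_t\|^2-\frac{(\E_t\,\omega(e_t))^2}{2\gamma_t^2\mu}\Big].
\]
\end{lemma}
Curvature enters only through the last term, and no distance between iterates appears in it. For $J=0$ this term is quartic in the gradient, so we let the stepsize adapt to the gradient norm. In line~\ref{line.step}, draw two further independent means $h',h''$ of $B$ estimates of $\bar h_t$, and set
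\begin{equation}\label{eq.adaptive}
\gamma_t=\frac{c\,\theta_t}{L\zeta_0},\qquad \theta_t=\frac{\epsilon}{\epsilon+\|h'\|+\|h''\|}.
\end{equation}

\begin{theorem}\label{the.single}
Let Assumptions~\ref{ass.f}--\ref{ass.o} hold, and let $c$ be small enough. Run Algorithm~\ref{alg.sto} with $J=0$, stepsizes \eqref{eq.adaptive}, $B=\lceil1+\sigma^2/(c\epsilon^2)\rceil$ and $T=\lceil4\kappa\zeta_0L\Delta/(c\epsilon)^2\rceil$. Then $\E S(\hat x,\hat y)\le\epsilon$, and the number of oracle calls is
\[
\mathcal O\Big(\kappa\zeta_0\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big).
\]
\end{theorem}

\subsection{Improved convergence analysis}
The factor $\zeta_0$ grows without bound with $|\tau|$. A few inner steps shrink $e_t$ to the noise level, which lets us use either branch of $\omega$ and caps the factor at $\kappa$.

\begin{theorem}\label{the.improved}
Let Assumptions~\ref{ass.f}--\ref{ass.o} hold, and let $c$ be small enough. Run Algorithm~\ref{alg.sto} with $\gamma_t=c/L$, $J=\lceil\log_8(\kappa/c)\rceil$, $B=\lceil1+\zeta\sigma^2/(c\epsilon^2)\rceil$ and $T=\lceil256\kappa L\Delta/(c\epsilon^2)\rceil$. Then $\E S(\hat x,\hat y)^2\le\epsilon^2$, and the number of oracle calls is
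\[
\mathcal O\Big(\frac{L\Delta}{\epsilon^2}\Big(\kappa\log(2\kappa)+\kappa\zeta\frac{\sigma^2}{\epsilon^2}\Big)\Big).
\]
\end{theorem}
A second, short run makes the gradient of $\Phi$ itself small, at a cost independent of $\Delta$.
\begin{corollary}\label{co.phi}
With $\mathcal O(\kappa^3\log(2\kappa)+\kappa^5\sigma^2\epsilon^{-2})$ further calls, one obtains $x$ with $\E\|\grad\Phi(x)\|^2\le C\epsilon^2$.
\end{corollary}
The proofs for this section are in Appendices~\ref{app.single} and~\ref{app.improved}.

\section{Lower complexity bounds}
We now show that the factor $\kappa\zeta$ is necessary. An algorithm may be randomized, may know the manifolds and all constants, and may query anywhere.

\subsection{The hard instance}
The primal function will be a chain of $N\asymp L\Delta/\epsilon^2$ links, as in \citet{carmon2020} and \citet{arjevani2023}. As in \citet{zhou2026}, each link can be crossed only by learning a dual signal of size $\epsilon/\sqrt\kappa$. In flat space, that signal hides one direction. We show that negative curvature lets it hide $n\asymp\zeta$ directions, which must be found one after another.

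The geometry is a path of right-angled turns in hyperbolic space, as in \citet{criscitiello2023} and \citet{criscitiello2026}. Here we need a smooth, strongly convex function whose dependence on later turns decays geometrically. The next lemma supplies it. The indices $k_l$ of the hidden directions are called \emph{keys}.

\begin{lemma}[Dual chain]\label{le.chain}
Let $K>n\ge1$. There is a $K$-dimensional Hadamard manifold $\cN$ with curvature in $[-1,0]$, which may be taken flat if $n=1$, as follows. Let $\rho$ be the distance from its origin and $P=\rho^2-25n^2$. The \emph{core} $\{\rho<20n\}$ has coordinates $z_1,\dots,z_K$ with $\sum_kz_k^2\le e^{40n}$. There are an integer $1\le\lambda\le C\log(2n)$ and, for all distinct keys $k_1,\dots,k_n\in\{1,\dots,K\}$, smooth functions $H_0,\dots,H_n$ on $\cN$ with these properties.
\begin{itemize}
\item[\rm(1)] $H_l$ depends only on $k_1,\dots,k_l$. Changing the keys composes $H_n$ with an isometry fixing the origin.
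\item[\rm(2)] $0\le H_l-P\le Cn^2$ and $\|\grad(H_l-P)\|\le Cn$. Moreover, $H_l=P$ where $\rho\ge16n$.
\item[\rm(3)] $\hess P$ and $\hess H_l$ lie between $\frac12\Id$ and $Cn\Id$, and $\min H_n\le n^2/4$.
\item[\rm(4)] Let $0\le j<n$ and $0<\vartheta\le2^{-n-2}$. Let $z$ be in the core, with $|z_{k_l}|\le\vartheta$ for all $l>j$. Then $H_n(z)>n^2/2$, and for $l>j$,
\[
|H_l-H_{l-1}|(z)\le Cn\vartheta,\qquad \|\grad(H_l-H_{l-1})(z)\|\le Cn\,2^{j-l}.
\]
If $l>j+\lambda$, then $H_l=H_{l-1}$ near $z$.
\end{itemize}
\end{lemma}

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
\begin{gather*}
a(s)=\chi(|s|),\qquad I(a)=\min_z\{(1-a)P(z)+aH_n(z)\},\\
U(s,t)=\chi(-s/2)(1-\tanh t)-\chi(s/2)(1+\tanh t).
\end{gather*}
By property (1), $I$ does not depend on the keys. One link of the chain is
\begin{equation}\label{eq.link}
\ell(s,t,z)=\frac{I(a(s))-P(z)-a(s)\big(H_n(z)-P(z)\big)}{n^2}+c_0\,U(s,t)\Big(1-\chi\Big(\frac{H_n(z)}{n^2}\Big)\Big).
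\end{equation}
The variable $s$ switches the dual chain on. The next primal variable $t$ is felt only when $z$ has reached the end of that chain.

\begin{lemma}\label{le.link}
For a small universal $c_0>0$, we have $\max_z\ell(s,t,z)=c_0U(s,t)$ and
\[
-\frac Cn\Id\preceq\hess_z\ell\preceq-\frac1{4n^2}\Id .
\]
The first and second derivatives of $\ell$ in $(s,t)$ are at most $C$ in size, and $\|\grad_z\partial_s\ell\|+\|\grad_z\partial_t\ell\|\le C/n$.
\end{lemma}

\subsection{Complexity analysis}
Joining $N$ links and rescaling gives the lower bound. Proofs are in Appendix~\ref{app.lower}.

\begin{theorem}\label{the.lower}
Let $\kappa\ge C$, $\epsilon^2\le L\Delta/C$, $\sigma\ge0$ and $\tau\le0$. There are a sphere $\cM_x$, a Hadamard manifold $\cM_y$ and an initial point with the following property. For every randomized algorithm making at most
\[
c\,\frac{L\Delta}{\epsilon^2}\Big(\frac{\zeta}{\log(2\zeta)}+\kappa\zeta\frac{\sigma^2}{\epsilon^2}\Big)
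\]
oracle calls, there are a $C^\infty$ function $f$ and an oracle satisfying Assumptions~\ref{ass.f}--\ref{ass.o}, with $\Delta_1\le\Delta$, on which the output satisfies $\E\,\cG(\hat x)>4\epsilon$.
\end{theorem}

Let $\mathfrak N$ be the least number of calls that suffices to guarantee $\E\,\cG(\hat x)\le4\epsilon$ under Assumptions~\ref{ass.f}--\ref{ass.o}, uniformly over the manifolds and their dimensions.

\begin{theorem}\label{the.main}
If $\kappa\ge C$, $\epsilon^2\le L\Delta/C$ and $\sigma\ge\epsilon$, then for every $\tau\le0$,
\[
\mathfrak N=\Theta\Big(\kappa\zeta\frac{L\Delta\sigma^2}{\epsilon^4}\Big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{the.lower} gives the lower bound. For the upper bound, recall that $\cG\le4S$. Use Theorem~\ref{the.single} if $\zeta_0\le\kappa$. Otherwise $\zeta=\kappa$, and the second term in Theorem~\ref{the.improved} dominates.
\end{proof}

\begin{remark}
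For $\sigma=0$ and $\zeta=\kappa$, Theorem~\ref{the.lower} gives $\Omega(\kappa L\Delta\epsilon^{-2}/\log\kappa)$. Hence Theorem~\ref{the.det} is within a factor $\log\kappa$ of the best curvature-independent bound, and the Euclidean rate $\sqrt\kappa\,\epsilon^{-2}$ is out of reach.
\end{remark}

\begin{remark}
No function on hyperbolic space is both strongly concave and globally smooth \citep{criscitiello2023}. For this reason $\cN$ is hyperbolic only on a ball. If the bound on $\hess_yf$ is required only on the product of the cores, the same proof applies to a product of hyperbolic spaces.
\end{remark}

\section{Conclusion}
We determined how curvature affects stochastic nonconvex--strongly-concave minimax optimization. Dual curvature multiplies the Euclidean complexity by exactly $\zeta$, up to constants, and no bound on the primal curvature is needed.

Several questions remain. With exact gradients, our bounds differ by a logarithm when $\zeta\asymp\kappa$, and by more for smaller $\zeta$. It would also be useful to attain $\kappa\zeta$ without knowing the problem constants, and under local smoothness, which is what applications on positive definite matrices provide.

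\appendix
\section{Useful lemmas}
Smoothness and strong concavity give the standard bounds
\begin{equation}\label{eq.basic}
\max\Big\{\frac\mu2d^2(y,y^*(x)),\ \frac{\|\grad_yf(x,y)\|^2}{2L}\Big\}\le\gap(x,y)\le\frac{\|\grad_yf(x,y)\|^2}{2\mu}.
\end{equation}

\begin{lemma}\label{le.measures}
With $S=S(x,y)$, we have $\|\grad f(x,y)\|\le S$, $\cG(x)\le4S$, and for all $x'$,
\begin{equation}\label{eq.local}
\Phi(x')\ge\Phi(x)-\frac{S^2}{2L}-L\,d^2(x,x').
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq.basic}. With $d=d(x,x')$, we have $\Phi(x')\ge f(x',y)\ge f(x,y)-\|\grad_xf(x,y)\|d-\frac L2d^2$, and Young's inequality gives \eqref{eq.local}. Now let $x'$ minimize $\Phi+2Ld^2(x,\cdot)$, which is possible by completeness. Then \eqref{eq.local} gives $d\le S/(\sqrt2L)$. Minimality and the triangle inequality give $\|\grad\Phi(x')\|\le4Ld$. So $\cG(x)\le5Ld\le4S$.
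\end{proof}

\begin{lemma}\label{le.geometry}
Let $w,y,v\in\cM_y$, let $e,q$ be tangent at $w$, and put $z=\Exp_w^{-1}v$.
\begin{itemize}
\item[\rm(1)] $\|\Exp_w^{-1}y-z\|\le d(y,v)$.
\item[\rm(2)] $d^2(\Exp_we,v)\le\|e-z\|^2+d(w,v)\,\omega(e)$.
\item[\rm(3)] Some $w'$ satisfies $\Exp_{w'}^{-1}y+\Gamma_w^{w'}q=0$. Every such $w'$ has $d(w,w')\le\|\Exp_w^{-1}y+q\|$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (1) is the law of cosines in nonpositive curvature. Let $d=d(w,v)$. By \citet[Lemma 5]{zhangsra2016},
\[
d^2(\Exp_we,v)\le\frac{\sqrt{|\tau|}\,d}{\tanh(\sqrt{|\tau|}\,d)}\|e\|^2+d^2-2\inner ez .
\]
Since $t/\tanh t\le1+t$, this gives one branch of (2). The other follows from $(d+\|e\|)^2\le\|e-z\|^2+4d\|e\|$.

For (3), the continuous map $w'\mapsto\Exp_y(\Gamma_{w'}^y\Gamma_w^{w'}q)$ sends the closed ball of radius $\|q\|$ about $y$ to itself. A Brouwer fixed point solves the equation. The solution sets are compact with closed graph, so a measurable choice exists. With $b=\Exp_w^{-1}w'$, strong convexity of $\frac12d^2(\cdot,y)$ gives $\inner{q+\Exp_w^{-1}y}{b}\ge\|b\|^2$.
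\end{proof}

\section{Proof of Theorem~\ref{the.det}}\label{app.det}
\textbf{Proof of Lemma~\ref{le.det}.}
Drop the index $t$, and mark time $t+1$ by $+$. Let $b=\gamma h$, $y(s)=\Exp_y(sb)$ and $\delta=\Gamma_{y^+}^yh^+-h$. We evaluate
\[
\Lambda=f(x^+,y^+)-f(x,y^+)-f(x^+,y)+f(x,y)
\]
in two ways. Expanding in $x$ and using $g-m=-a/\gamma-\beta m$,
\[
\Lambda\le\inner{g-m-e}{a}+L\|a\|^2\le-6L\|a\|^2+\frac{\beta^2\|m\|^2+\|e\|^2}{2L}.
\]
Next let $q(s)=-\inner{\hess_yf(x,y(s))\dot y}{\dot y}$, and define $q^+$ likewise with $x^+$. Expand $f(x,y(s))$ at $s=0$ and $f(x^+,y(s))$ at $s=1$. This gives
\[
\Lambda=\inner\delta b+D,\qquad D=\int_0^1\big[(1-s)q(s)+s\,q^+(s)\big]ds\ge\mu\|b\|^2 .
\]
To bound $\delta$, follow the dual gradient from $(x,y)$ to $(x,y(\frac12))$, then to $(x^+,y(\frac12))$, then to $(x^+,y^+)$. Since $\|\hess_yf\,\dot y\|^2\le Lq$, and likewise for $q^+$,
\[
\|\delta\|\le\int_0^{1/2}\sqrt{Lq}\,ds+L\|a\|+\int_{1/2}^1\sqrt{Lq^+}\,ds .
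\]
By Cauchy--Schwarz, $\|\delta\|^2\le3LD+3L^2\|a\|^2$. Therefore
\[
\|h^+\|^2=\|h\|^2+16L(\Lambda-D)+\|\delta\|^2\le(1-\gamma\mu)\|h\|^2-93L^2\|a\|^2+8\|e\|^2+8\beta^2\|m\|^2 .
\]
As $\|e^+\|\le L\|a\|$ and $\gamma\mu\le\frac12$, the first inequality follows.

Concavity and smoothness give $f(x^+,y^+)\le f(x,y)+\gamma\|h\|^2+\inner ga+\frac L2\|a\|^2$. From $(1-\beta)m=g+a/\gamma$ and $\|m^+\|=\|g\|$ we get
\[
\tfrac\gamma2\|m^+\|^2=\tfrac\gamma2(1-\beta)^2\|m\|^2-\inner ga-\tfrac1{2\gamma}\|a\|^2 .
\]
Adding these proves the second inequality. \qed

\textbf{Proof of Theorem~\ref{the.det}.}
Let $\mathcal L_t=\cF_t+2\cH_t/\mu$. By \eqref{eq.basic}, $\mathcal L_t\ge\Phi^*$ and $S(x_t,y_t)^2\le2\|m_t\|^2+\kappa\cH_t$. Since $e_0=0$, we have $\mathcal L_0-\Phi^*\le2\Delta_1$. Lemma~\ref{le.det} and $16\beta/\mu=\gamma/4$ give
\[
\mathcal L_t-\mathcal L_{t+1}\ge\gamma\cH_t+\tfrac{\gamma\beta}4\|m_t\|^2\ge\tfrac{\gamma\beta}8S(x_t,y_t)^2 .
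\]
Sum over $t$, and note that $\gamma\beta/8=2^{-15}/(\kappa L)$. \qed

\section{Proof of Theorem~\ref{the.single}}\label{app.single}
Gradients grow at most linearly with distance, so all steps and gradients below have finite second moments.

\textbf{Proof of Lemma~\ref{le.step}.}
The bound $\cV_t\ge\Phi(x_t)$ is clear. The bound on $\cV_0$ follows from \eqref{eq.basic} and $d^2(y,y_0)\le2d^2(y,y^*(x_0))+2d^2(y_0,y^*(x_0))$. Drop the index $t$. We have $\|\bar h\|\le S+L\|u\|=S+\|g\|/4$, so $\|\bar h\|^2\le2Y^2$.

Let $F=f(\tilde x,\cdot)$, and let $V$ be the supremum in $\cV$. The function maximized by $v^+$ is $2$-strongly concave, because $\gamma\mu=4\beta$. Hence, for all $y'$,
\begin{equation}\label{eq.ghost}
d^2(y',v^+)\le(1-\beta)d^2(y',v)+\gamma\big(F(v^+)-F(y')\big).
\end{equation}
Smoothness along the primal geodesic gives $f(x^+,y')\le(1-\beta)f(x,y')+\beta F(y')+\frac{\beta L}2\|u\|^2$. Add $\mu/4$ times \eqref{eq.ghost}. The terms $F(y')$ cancel, and so
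\begin{equation}\label{eq.V}
V^+\le(1-\beta)V+\beta F(v^+)+\tfrac{\beta L}2\|u\|^2 .
\end{equation}

Next put $w=w_J$, $z=\Exp_w^{-1}v^+$, $r=d(w,y)$ and $D=d(y,v^+)$. Note that $v^+$ and $D$ are constant under $\E_t$. By the definition of $e$ and Lemma~\ref{le.geometry}(1),
\[
\|e-z\|^2=\|e\|^2+\|z-\Exp_w^{-1}y\|^2-r^2-2\gamma\inner{h_J}z\le\|e\|^2+D^2-r^2-2\gamma\inner{h_J}z .
\]
Given $w$, the mean of $\inner{h_J}z$ is
\[
\inner{\grad F(w)}z\ge F(v^+)-F(w)+\tfrac\mu2\|z\|^2\ge F(v^+)-F(y)-\|\bar h\|r+\tfrac\mu2\big(\tfrac12D^2-r^2\big).
\]
Apply Lemma~\ref{le.geometry}(2), with $d(w,v^+)\,\omega(e)\le D\,\omega(e)+4r\|e\|$. This gives
\begin{align*}
\E_td^2(y^+,v^+)\le{}&D^2-2\gamma\big(F(v^+)-F(y)\big)+\Big[D\,\E_t\omega(e)-\tfrac{\gamma\mu}2D^2\Big]\\
&+\E_t\Big[\|e\|^2+(2\gamma\|\bar h\|+4\|e\|)r-\tfrac12r^2\Big].
\end{align*}
Maximize the brackets over $D$ and $r$, and bound the first $D^2$ by \eqref{eq.ghost} with $y'=y$. We obtain
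\[
\E_td^2(y^+,v^+)\le d^2(y,v)-\gamma\big(F(v^+)-F(y)\big)+4\gamma^2\|\bar h\|^2+17\E_t\|e\|^2+\frac{(\E_t\omega(e))^2}{2\gamma\mu}.
\]
Multiply by $\mu/4=\beta/\gamma$ and add \eqref{eq.V}. The terms $F(v^+)$ cancel. It remains to note that
\begin{align*}
V-F(y)-\tfrac L2\|u\|^2&\ge\gap(x,y)-\inner{\grad_xf(x,y)}u-L\|u\|^2\\
&=\gap(x,y)+\frac{\|\grad_xf(x,y)\|^2-\|\nu\|^2}{8L}+\frac{\|g\|^2}{16L}\ge\frac{Y^2}{16L}-\frac{\|\nu\|^2}{8L}.
\end{align*}
This proves the lemma. \qed

\textbf{Proof of Theorem~\ref{the.single}.}
Let $s^2=\sigma^2/B\le c\epsilon^2$ and $\bar\beta=c/(4\kappa\zeta_0)$, so that $\beta_t=\bar\beta\theta_t$. Drop the index $t$. Since $J=0$, we have $\E_t\|e\|^2\le\gamma^2(\|\bar h\|^2+s^2)$. Also $|\tau|\gamma^2/\mu\le c^2\theta^2/(L\epsilon^2)$. So the last three terms in Lemma~\ref{le.step} total at most
\begin{equation}\label{eq.three}
\frac{21c}L\big(\|\bar h\|^2+s^2\big)+\frac{c^2\theta^2}{L\epsilon^2}\big(\|\bar h\|^4+s^4\big).
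\end{equation}
Let $\E'$ average over $h',h''$ only. Then $\E'[1/\theta]\le3+2\|\bar h\|/\epsilon$. We claim that
\begin{equation}\label{eq.theta}
\|\bar h\|^4\,\E'\theta^3\le40\epsilon^2\|\bar h\|^2\,\E'\theta .
\end{equation}
This is clear if $\|\bar h\|\le\epsilon$. Otherwise, Jensen's inequality gives $\E'\theta\ge\epsilon/(5\|\bar h\|)$. Moreover,
\[
\theta\|\bar h\|\le\epsilon+\min\{\|h'-\bar h\|,\|h''-\bar h\|\}\le\epsilon+\|h'-\bar h\|^{1/2}\|h''-\bar h\|^{1/2}.
\]
By independence, the right side has $L^4$ norm at most $\epsilon+s\le2\epsilon$. Hence $\E'(\theta\|\bar h\|)^3\le8\epsilon^3$, and \eqref{eq.theta} follows.

Insert \eqref{eq.three}, \eqref{eq.theta} and $\|\bar h\|^2\le2Y^2$ into Lemma~\ref{le.step}. For small $c$,
\[
\E\cV_{t+1}\le\E\cV_t-\frac{\bar\beta}{32L}\big(\E[\theta_tY_t^2]-Cc\,\epsilon^2\big),
\]
where $C$ does not depend on $c$. Sum over $t$, using $\cV_0-\cV_T\le\Delta$. At the output index we get $\E[\theta Y^2]\le(C+32)c\,\epsilon^2$. By Cauchy--Schwarz,
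\[
(\E Y)^2\le\E[\theta Y^2]\,\E[1/\theta]\le3(C+32)c\,\epsilon^2\,(1+\E Y/\epsilon).
\]
For small $c$ this forces $\E S\le\E Y\le\epsilon$. Each iteration makes $4B$ calls. \qed

\section{Proof of Theorem~\ref{the.improved}}\label{app.improved}
\textbf{Proof of Theorem~\ref{the.improved}.}
Fix an iteration, and let $s^2=\sigma^2/B\le c\epsilon^2/\zeta$. Let $\xi_j$ be the error in $h_j$, and put $e^j=\Exp_{w_j}^{-1}y+\gamma h_j$. Then $e^{j+1}=\gamma(h_{j+1}-\Gamma_{w_j}^{w_{j+1}}h_j)$, and $d(w_j,w_{j+1})\le\|e^j\|$ by Lemma~\ref{le.geometry}(3). Hence
\[
\|e^0\|\le\gamma\|\bar h\|+\gamma\|\xi_0\|,\qquad \|e^{j+1}\|\le\tfrac18\|e^j\|+\gamma\|\xi_j\|+\gamma\|\xi_{j+1}\| .
\]
Since $8^{-J}\le\gamma\mu$, the final residual $e=e^J$ satisfies
\[
\|e\|\le\gamma(A+Z),\qquad A=\gamma\mu\|\bar h\|,\qquad Z=9\sum_{j\le J}8^{j-J}\|\xi_j\| .
\]
We have $\E_t\|\xi_j\|^2\le4^{J-j}s^2$, so $\E_tZ^2\le144s^2$ by Minkowski's inequality. Separating the cases $Z\le A$ and $Z>A$ gives $\omega(e)\le8\gamma A+\min\{8\gamma Z,4\sqrt{|\tau|}\gamma^2Z^2\}$. The last three terms in Lemma~\ref{le.step} therefore total at most
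\[
C\gamma\big(\|\bar h\|^2+s^2\big)+C\min\Big\{\frac{s^2}\mu,\frac{|\tau|\gamma^2s^4}\mu\Big\}.
\]
The minimum is at most $c\epsilon^2/L$: use its first entry if $\zeta=\kappa$, and its second if $\zeta=\zeta_0$. For small $c$ we conclude that
\begin{equation}\label{eq.descent}
\E\cV_{t+1}\le\E\cV_t-\frac\beta{32L}\Big(\E Y_t^2-\frac{\epsilon^2}2\Big),\qquad \beta=\frac c{4\kappa}.
\end{equation}
Summing proves the claim. Each iteration makes at most $3B+J$ calls. \qed

\textbf{Proof of Corollary~\ref{co.phi}.}
Restart from $(\hat x,\hat y)$ with $L'=\kappa L$ in place of $L$, and mark the new quantities by primes. Run $T'=\lfloor\kappa/(4\beta')\rfloor=\mathcal O(\kappa^3)$ iterations. As $\zeta'\le\kappa^2$, the cost is as stated. By Lemma~\ref{le.step} and \eqref{eq.local},
\[
\E[\cV_0-\cV_{T'}]\le\frac{\epsilon^2}L+L\,\E d^2(\hat x,x_{T'}),\qquad
L\,d^2(\hat x,x_{T'})\le\frac{LT'\beta'^2}{16L'^2}\sum_t\|g_t\|^2\le\frac{\beta'}{64L'}\sum_tY_t'^2 .
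\]
Sum \eqref{eq.descent} and absorb the last term. At the output index, $\E Y'^2\le\epsilon^2+64\kappa\epsilon^2/(T'\beta')\le513\epsilon^2$. Finally, \eqref{eq.basic} gives $\|\grad\Phi\|^2\le2\|\grad_xf\|^2+4\kappa L\gap=2S'^2$. \qed

\section{Proof of Theorem~\ref{the.lower}}\label{app.lower}
\textbf{Proof of Lemma~\ref{le.chain}.}

\emph{The manifold.} Give $\R^K$ the metric $d\rho^2+\varphi(\rho)^2g_{\mathbb S^{K-1}}$, where
\[
\varphi''=\big(1-\chi(\rho-20n)\big)\varphi,\qquad\varphi(0)=0,\qquad\varphi'(0)=1 .
\]
Its sectional curvatures lie between $-\varphi''/\varphi$ and $(1-\varphi'^2)/\varphi^2$. Both are in $[-1,0]$, because $0\le\varphi''\le\varphi$ implies $1\le\varphi'^2\le1+\varphi^2$. The eigenvalues of $\hess P$ are $2$ and $2\rho\varphi'/\varphi$. We have $1\le\rho\varphi'/\varphi\le1+\rho$, and this ratio is nonincreasing for $\rho\ge20n+1$, where $\varphi$ is affine. So $2\Id\preceq\hess P\preceq44n\Id$.

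On the core $\varphi=\sinh$, and we use hyperboloid coordinates with $z_0^2-\sum_{k\ge1}z_k^2=1$ and $z_0=\cosh\rho$. A linear form $A$ in these coordinates satisfies $\hess A=A\,\Id$. Also $\|\grad z_k\|^2=1+z_k^2$ for $k\ge1$.

\emph{The path.} Let $s_l=4^{-l}$ for $0\le l<n$, let $s_n=16^{-n}$, and put $b_l=(s_{l-1}^2-s_l^2)^{1/2}$. Let $p_l$ be the point of the hyperboloid with $z_0=1/s_l$, with $z_{k_i}=b_i/s_l$ for $i\le l$, and with all other coordinates zero. Define
\[
A_l=z_0-\sum_{i\le l}b_iz_{k_i}=s_l\cosh d(z,p_l),\qquad
u_l=\frac{b_lz_{k_l}}{A_{l-1}},\qquad
v_l=\frac{s_l}{A_l}\Big(1+\sum_{i>l}z_{k_i}^2\Big)^{1/2}.
\]
The coordinate directions $k_i$ with $i>l$ are orthonormal tangent vectors at $p_l$, so $v_l\le1$. We have $\|\grad A_l\|\le A_l$ and $A_l=(1-u_l)A_{l-1}$. Differentiating $u_lA_{l-1}=b_lz_{k_l}$ twice gives $A_{l-1}\hess u_l=-du_l\otimes dA_{l-1}-dA_{l-1}\otimes du_l$. Consequently,
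\[
|u_l|\le\min\{v_{l-1},|z_{k_l}|\},\quad\|\grad u_l\|\le2v_{l-1},\quad\|\hess u_l\|\le4v_{l-1},\quad v_l\le\frac{v_{l-1}}{4(1-u_l)} .
\]
By induction, the first and last of these give the key estimate
\begin{equation}\label{eq.decay}
u_j\le\tfrac12\quad\Longrightarrow\quad v_l\le2^{j-l-1}\quad\text{for all }l\ge j .
\end{equation}
In words, a point that misses one turn feels the later turns only exponentially weakly.

\emph{Gating.} Let $\chi_i=1$ for $i\le\lambda$ and $\chi_i=\chi(u_{i-\lambda})$ for $i>\lambda$. Set
\[
W_l=\log\frac{A_l}{s_n}=\log\frac{z_0}{s_n}+\sum_{i\le l}\log(1-u_i),\qquad
\widetilde W_l=\log\frac{z_0}{s_n}+\sum_{i\le l}\chi_i\log(1-u_i).
\]
Then $0\le W_l\le\rho+3n$, $\|\grad W_l\|\le1$ and $\hess W_l=\Id-dW_l\otimes dW_l$. So the Hessian of $\frac12W_l^2+W_l$ lies between $\Id$ and $(W_l+1)\Id\preceq24n\Id$.

For $i>\lambda$, the term $(1-\chi_i)\log(1-u_i)$ vanishes near any point with $u_{i-\lambda}>\frac12$. At all other points $v_{i-1}\le2^{-\lambda}$ by \eqref{eq.decay}, so the term and its first two derivatives are at most $C2^{-\lambda}$ in size. Choose $\lambda=\lceil2\log_2n+C\rceil$ so that $\widetilde W_l-W_l$ and its first two derivatives are at most $1/(1000n)$. On the core, the function $G_l=\frac12\widetilde W_l^2+\widetilde W_l$ then satisfies
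\begin{equation}\label{eq.G}
\tfrac12\Id\preceq\hess G_l\preceq Cn\Id,\qquad\|\grad G_l\|\le Cn,\qquad-\tfrac12\le G_l\le\tfrac12(\rho+5n)^2 .
\end{equation}

\emph{Extension.} Fix a smooth convex $\psi$ with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. Define
\[
H_l=P+n^2\psi\big((G_l-P)/n^2\big)
\]
on the core, and $H_l=P$ elsewhere. By \eqref{eq.G}, $G_l-P\le-n^2$ for $16n\le\rho<20n$. So $H_l$ is smooth and (2) holds. Property (1) holds because permutations of the coordinates are isometries. The Hessian of $H_l$ is a convex combination of $\hess P$ and $\hess G_l$, plus a positive semidefinite term of norm at most $C$. At $p_n$ we have $\rho\le3.5n$ and $W_n=0$, so $H_n=G_n\le1/500$ there. This proves (3).

Under the hypothesis of (4), $|u_l|\le\vartheta\le\frac18$ for all $l>j$. Thus $W_n\ge\log(s_{n-1}/s_n)+\log\frac78\ge n+1$, and $H_n\ge G_n>n^2/2$. For $l>j$, the increment $\widetilde W_l-\widetilde W_{l-1}=\chi_l\log(1-u_l)$ is at most $2\vartheta$ in size. Its gradient is at most $C(\vartheta+v_{l-1})\le C2^{j-l}$, by \eqref{eq.decay} applied at $j+1$. It vanishes near $z$ if $l>j+\lambda$, since then $u_{l-\lambda}<\frac14$. Passing to $G_l$ multiplies these bounds by at most $Cn$. Passing to $H_l$ adds at most $C|G_l-G_{l-1}|/n$ to the gradient bound. This proves (4).

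\emph{The flat case.} For $n=1$, take Euclidean $\R^K$ with $\lambda=1$, $G_0=\frac12\rho^2+2$ and $G_1=G_0-2z_{k_1}$. Then \eqref{eq.G} holds, $G_1$ vanishes at a point with $\rho=2$, and $G_1>\frac12$ when $|z_{k_1}|\le\frac18$. The extension step applies as before. \qed

\textbf{Proof of Lemma~\ref{le.link}.}
Let $z_a$ be the minimizer defining $I(a)$, and let $q=\grad(H_n-P)(z_a)$. By the implicit function theorem, $I$ is smooth, with
\[
I'(a)=(H_n-P)(z_a),\qquad I''(a)=-\big\langle q,\big((1-a)\hess P+a\hess H_n\big)^{-1}q\big\rangle .
\]
Both are at most $Cn^2$ in size. Where $H_n\le n^2/2$ we have $\rho\le6n$, and hence $\|\grad H_n\|\le Cn$. The bounds on derivatives involving $s$ or $t$ now follow from Lemma~\ref{le.chain}(2).

If $|s|\le\frac12$, then $U=0$, and the remaining claims follow from Lemma~\ref{le.chain}(3) and the definition of $I$. Otherwise $a(s)=1$, and
\[
n^2\hess_z\ell=-(1+c_0U\chi')\hess H_n-c_0U\chi''\,\frac{dH_n\otimes dH_n}{n^2},
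\]
with $\chi',\chi''$ evaluated at $H_n/n^2$. For small $c_0$, this lies between $-Cn\Id$ and $-\frac14\Id$. The minimizer of $H_n$ is a critical point of $\ell(s,t,\cdot)$, and hence its maximizer. There $\chi(H_n/n^2)=0$, so the value is $c_0U(s,t)$. \qed

\textbf{Proof of Theorem~\ref{the.lower}.}

\emph{Step 1: the instance.} Take $M=nN$ distinct keys $k_1,\dots,k_M$ in $\{1,\dots,K\}$. Let $\ell_i$ be the link \eqref{eq.link} built from the $i$th group of $n$ keys. Let $x$ range over the sphere of radius $R=C\sqrt N$ in $\R^{K+1}$, and let $y=(z^1,\dots,z^N)\in\cN^N$. Put $t_0=1$, and let $t_i$ be coordinate number $k_{in}$ of $x$. Define
\[
f(x,y)=E\sum_{i=1}^N\ell_i(t_{i-1},t_i,z^i),\qquad\text{so that}\qquad\Phi(x)=c_0E\sum_{i=1}^NU(t_{i-1},t_i).
\]
Initially, $x=(0,\dots,0,R)$ and every $z^i$ is at the origin. Multiply primal distances by $r_x$ and dual distances by $r_y$, where
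\[
r_x=\frac{C_1\epsilon}L,\qquad E=c_1Lr_x^2,\qquad r_y=\frac{\sqrt{E/\mu}}{2n}.
\]
Before rescaling, the Euclidean gradient of $f/E$ in $x$ has norm at most $C\sqrt N$. Restricting to the sphere therefore changes the Hessian of $f/E$ by at most $C$. Each link involves only two of the $t_i$, so Lemma~\ref{le.link} gives
\[
\|\hess_xf\|\le Cc_1L,\qquad\|\grad^2_{xy}f\|\le C\sqrt{c_1L\mu},\qquad-Cn\mu\,\Id\preceq\hess_yf\preceq-\mu\Id .
\]
Thus Assumption~\ref{ass.f} holds if $c_1$ is small and $n\le c_2\kappa$ for a small $c_2$. Next fix $C_1$ so large that $E\ge4\epsilon^2/L$ and $\min\{c_0E/(5r_x),Lr_x/2\}\ge9\epsilon$.

Let $n=\lfloor\min\{c_2\kappa,\zeta_0-1\}\rfloor$ if this is positive. The dual curvature is then at least $-r_y^{-2}=-4n^2\mu/E\ge\tau$. Otherwise use the flat chain with $n=1$. For $\kappa\ge1/c_2$, both cases give $c\zeta\le n\le\zeta$.

We have $\Phi(x_0)-\Phi^*\le CEN$. At the initial point, $\|\grad_xf\|^2\le CENL$ and $\|\grad_yf\|^2\le CEN\mu$. So $\Delta_1\le CEN$, and we may take $N\ge cL\Delta/\epsilon^2$ with $\Delta_1\le\Delta$. By \eqref{eq.basic}, Assumption~\ref{ass.m} holds.

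\emph{Step 2: the last key must be found.} Suppose $|t_N|<1$, and let $i$ be the first index with $|t_i|<1$. Both partial derivatives of $U$ are nonpositive, and $|t_{i-1}|\ge1$. So the derivative of $\Phi/(c_0E)$ in $t_i$ is at most $-\operatorname{sech}^2(1)<-0.4$. Projecting onto the tangent space changes this coordinate by at most $C\sqrt N/R$, which is at most $0.2$ by the choice of $R$. Hence $\|\grad\Phi\|\ge c_0E/(5r_x)$. This applies within distance $r_x/2$ of any point with $|t_N|\le\frac18$, so
\begin{equation}\label{eq.far}
|t_N|\le\tfrac18\quad\Longrightarrow\quad\cG(x)\ge9\epsilon .
\end{equation}

\emph{Step 3: truncations.} For $m=(i-1)n+l$ with $0\le l<n$, define $f_m$ from $f$ as follows. Keep the links before $i$. In link $i$, replace $H_n$ by $H_l$ and delete the term containing $U$. Replace each later link by $(I(0)-P)/n^2$. Put $f_M=f$. Then $f_m$ depends only on $k_1,\dots,k_m$.

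Let $\vartheta=2^{-n-2}/\sqrt\kappa$. Say that $(x,y)$ \emph{hits} the index $k$ if the $k$th coordinate of $x$, or of some $z^i$ lying in the core, exceeds $\vartheta$ in size. A point hits at most $Q=(R^2+Ne^{40n})/\vartheta^2$ indices, a number independent of $K$. Let $j=j(x,y)$ be the largest $m$ such that $k_m$ is hit, or $0$ if there is none. We claim that for $m>j$,
\begin{equation}\label{eq.signal}
\|\grad(f_m-f_{m-1})(x,y)\|\le C\sqrt{E\mu}\;2^{j-m},
\end{equation}
and that this gradient is zero for $m>j+\lambda$.

To see this, choose $i$ with $(i-1)n\le j<in$. For each $i'\ge i$ we have $|t_{i'}|<\frac14$, and the function $H_n$ of link $i'$ exceeds $n^2/2$ at $z^{i'}$, by Lemma~\ref{le.chain}(2) and (4). So, near $(x,y)$, the terms containing $U$ vanish in all links from $i$ on, and all links after $i$ equal $(I(0)-P)/n^2$. Hence $f_m=f_{m-1}$ near $(x,y)$ for $m>in$. For $j<m=(i-1)n+l\le in$, we have there
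\[
f_m-f_{m-1}=-\frac E{n^2}\,a(t_{i-1})\,(H_l-H_{l-1})(z^i).
\]
This vanishes near $(x,y)$ if $z^i$ is outside the core. Otherwise, Lemma~\ref{le.chain}(4) bounds its dual gradient by $CE2^{j-m}/(nr_y)=2C\sqrt{E\mu}\,2^{j-m}$, and its primal gradient by $CE\vartheta/r_x\le C\sqrt{E\mu}\,2^{-n}$. The same property gives the vanishing for $m>j+\lambda$. This proves the claim.

\emph{Step 4: the oracle.} Let $Z\ge0$ be a random integer, and put $\pi_l=\mathbb P(Z\ge l)$. On a query $(x,y)$, compute $j=j(x,y)$, draw a fresh $Z$, and return
\[
\grad f_j(x,y)+\sum_{l=1}^{\min\{Z,M-j\}}\frac1{\pi_l}\grad(f_{j+l}-f_{j+l-1})(x,y).
\]
If $Z\equiv\lambda$, this is the exact gradient. If instead $\sigma>0$ and $\pi_l=\min\{1,p2^{-l}\}$, the oracle is unbiased and $\E Z\le p$. By \eqref{eq.signal}, its error then has $L^2$ norm at most
\[
\sum_{l\ge1}C\sqrt{E\mu}\;2^{-l}(p2^{-l})^{-1/2}\le C'\sqrt{E\mu/p}.
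\]
So Assumption~\ref{ass.o} holds with $p=C''\epsilon^2/(\kappa\sigma^2)$. Using the better of the two oracles, we have $\E Z\le\min\{\lambda,p\}$, where $p=\infty$ if $\sigma=0$.

\emph{Step 5: counting.} Let $T=\lfloor M/(4\min\{\lambda,p\})\rfloor$, and choose $K$ with $(T+1)MQ/(K-M)\le\frac14$. Draw the keys uniformly without replacement. Consider an algorithm making $T$ calls, and treat its output as query number $T+1$, with $y=y_0$. Let $\Sigma_t=\min\{M,Z_1+\dots+Z_t\}$.

Condition on the algorithm's randomness and on all the $Z_t$. Consider an auxiliary run in which, at query $t$, the index $j$ is computed from the first $\Sigma_{t-1}$ keys only. The answer then depends only on the query and the first $\Sigma_t$ keys. By induction, query $t$ depends only on the first $\Sigma_{t-1}$ keys. Given these, each later key is uniform on at least $K-M$ indices. A union bound shows that, with probability at least $\frac34$, no query $t$ hits a key after the first $\Sigma_{t-1}$. On this event, the auxiliary run and the true run coincide.

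By Markov's inequality, $\Sigma_T<M$ with probability at least $\frac34$. So with probability at least $\frac12$, the output does not hit $k_M$, and then $\cG(\hat x)\ge9\epsilon$ by \eqref{eq.far}. Hence some fixed choice of keys gives $\E\,\cG(\hat x)>4\epsilon$. Finally,
\[
\frac M{4\min\{\lambda,p\}}\ge\frac{nN}8\Big(\frac1\lambda+\frac1p\Big)\ge c\,\frac{L\Delta}{\epsilon^2}\Big(\frac\zeta{\log(2\zeta)}+\kappa\zeta\frac{\sigma^2}{\epsilon^2}\Big),
\]
which completes the proof. \qed

\end{document}
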